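# SUPERLINEAR RESIDUAL CONVERGENCE WITHOUT AN ERROR BOUND FOR $C^\infty$ CONVEX PROBLEMS IN FIXED DIMENSION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Superlinear convergence to a degenerate set of minimizers is usually derived from an error bound condition. We show that for $C^\infty$ convex functions on $\mathbb R^n$ no such condition is needed, provided the error is measured in function value. A parameter-free method minimizes every such function over a given compact convex set, with an error that decays R-superlinearly in the number of gradient evaluations. For fixed $n$, accuracy $\epsilon$ costs $o(\log(1/\epsilon))$ evaluations, uniformly over families bounded in $C^\infty$; arithmetic work is not counted. The same holds for the residuals of $C^\infty$ monotone variational inequalities and of $C^\infty$ equations satisfying the Minty condition. For analytic data, the residual after $k$ evaluations is eventually at most $\exp(-ck^{2^n/(2^n-1)})$. Among deterministic methods using derivatives of bounded order, this exponent is optimal in every dimension for Minty equations, and in dimension one for convex minimization. The results apply to smooth convex programs without a constraint qualification and, locally, to self-adaptive proximal point methods. A local second-order version holds in Hilbert space when the Hessian at a minimizer is Fredholm.

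**Key words.** degenerate optimization, error bound, superlinear convergence, proximal point, cutting plane, oracle complexity

**AMS subject classifications.** 90C25, 90C33, 90C60, 65Y20

## 1. Introduction.

Let $f$ be a real-valued function on a real Hilbert space $\mathcal H$. We study how fast the problem

$$\min\{f(x):x\in\mathcal H\}\tag{1.1}$$

can be solved when nothing is known about the growth of $f$ near its set of minimizers $X$. We suppose that $X\neq\emptyset$. The minimum value is $f^*$, and $D(x,X)$ is the distance from $x$ to $X$.

The proximal point method is a standard tool for degenerate problems. It obtains $x_{k+1}$ by approximately minimizing

$$F_k(x)=f(x)+\tfrac12\mu_k\|x-x_k\|^2 .$$

Rockafellar [24] proved superlinear convergence to a unique solution under a Lipschitz condition on the inverse of the subdifferential, and Luque [16] allowed multiple solutions. Hager and Zhang [7] analyze the self-adaptive choice $\mu_k=\beta\|f'[x_k]\|^\eta$, $\eta\in(0,2)$, together with acceptance criteria such as

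$$F_k(x_{k+1})\le f(x_k)\quad\text{and}\quad \|F_k'[x_{k+1}]\|\le\mu_k\|f'[x_k]\|.\tag{C1}$$

For smooth $f$ and locally convex $X$ they obtain convergence of order $1+\eta$. Their main hypothesis is the local error bound

$$f(x)-f^*\ge\alpha D(x,X)^2 .\tag{1.2}$$

Later work has clarified and weakened this hypothesis. Rebjock and Boumal [22] show that for $C^2$ functions in finite dimensions, (1.2) forces $X$ to be a manifold with a nonsingular Hessian in the normal directions. Lee and Wright [12] obtain superlinear convergence under Hölderian error bounds with suitable exponents, and Doikov and Nesterov [5] obtain it for tensor methods under uniform convexity. Davis and Drusvyatskiy [3] prove near-linear convergence of a gradient method under fourth-order growth. Singular polynomial and analytic systems can be treated by deflation [14] and by power series endgames [10, 17]. All these approaches rely on degeneracy of finite order. A $C^\infty$ convex function can be flat to infinite order in some directions and degenerate to various finite orders in others.

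Without an error bound, the proximal iteration can still be made fast by decreasing $\mu_k$ rapidly, but this moves the difficulty into the subproblems. The meaningful question is whether convergence can be superlinear *in the number of evaluations*. For general smooth convex functions of several variables, the best guarantee known to us is linear. The center of gravity method [13, 21] needs $O(n\log(1/\epsilon))$ gradients in $\mathbb R^n$, which is optimal for nonsmooth problems [19]. Regularized Newton methods achieve a linear rate on special classes [4].

We show that the error bound can be removed altogether. Let $Z\subset\mathbb R^n$ be a known nonempty compact convex set, and let $G$ be a vector field defined near $Z$. We consider two classes of problems, each with a residual $e$.

- **(P1)** $G$ is monotone on $Z$, and $e(x)=\max_{u\in Z}\langle G(x),x-u\rangle$.
- **(P2)** For some $x^*\in Z$, the Minty condition $\langle G(x),x-x^*\rangle\ge0$ holds on a neighborhood of $Z$, and $e(x)=\|G(x)\|$.

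If $f$ is convex, then $G=f'$ belongs to (P1), and $f(x)-\min_Zf\le e(x)$. The class (P2) contains the gradients of quasiconvex functions with a global minimizer in $Z$.

For each class we construct a method that uses only values of $G$. Its iterate $x_k$ after $k$ evaluations satisfies

$$e(x_k)^{1/k}\to0\qquad\text{whenever }G\in C^\infty .\tag{1.3}$$

The convergence is uniform over families with common derivative bounds. It therefore involves no condition number, growth exponent, or Łojasiewicz constant. For analytic $G$ and large $k$,

$$e(x_k)\le\exp(-ck^{p_n}),\qquad p_n=\frac{2^n}{2^n-1}.\tag{1.4}$$

We prove that $p_n$ is the optimal worst-case exponent for (P2) in every dimension, among deterministic methods using derivatives of bounded order. For convex minimization, the optimal exponent lies in $[p_n,2]$. These results count exact evaluations in fixed dimension and do not bound the arithmetic work.

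In one variable, one can bisect until the interval is short and then interpolate, in the spirit of classical hybrid root finders [2]. In several variables, cutting planes reduce the volume of the region under consideration but need not reduce its diameter. A polynomial model may then never become accurate on the whole region. We interpolate only along the directions in which the region is already thin. This lets a single cut remove an entire slice, which forces progress in the remaining directions. A suitable hierarchy of widths makes every stage cheaper than any prescribed multiple of $\log(1/\epsilon)$.

Several ingredients come from earlier work. Thin directions are set aside in the projected volume method of Lobel, Paes Leme, and Vladu [15] and in Jiang's method for rational minimizers [8]. Accuracy certificates are due to Nemirovski, Onn, and Rothblum [18]. Solodov and Svaiter [26] derive a separating half-space from an inexactly solved subproblem. Anagnostides et al. [1] combine cutting planes with the extragradient step [11] to solve Minty problems at a linear rate. The new elements are the interpolation on slices, the hierarchy of widths, and the lower bounds for analytic data.

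Section 2 presents the method. Section 3 proves (1.3) and (1.4) and applies them to convex programs and to the proximal iteration of [7]. Section 4 treats Hilbert spaces, and section 5 contains the lower bounds.

**1.1. Notation.** After a translation and a scaling, $Z$ lies in the closed unit ball. We write $Z_\rho=\{x:D(x,Z)<\rho\}$, and $\mathcal B_\rho(x)$ is the ball of radius $\rho$ about $x$. Fields are extended by zero outside their domain, so a method can always be run. For $G$ smooth on $Z_\rho$, let

$$A_s(G)=\sup\left\{\frac{\|\partial_v^jG(x)\|}{j!}:\ 0\le j\le s,\ \|v\|=1,\ x\in Z_\rho\right\}.$$

A set $\mathcal F$ of fields is a *bounded smooth family* if, for a common $\rho$, we have $\sup_{G\in\mathcal F}A_s(G)<\infty$ for each $s$. It is a *bounded analytic family* if its members extend holomorphically, with a common bound, to a common $\rho$-neighborhood of $Z$ in $\mathbb C^n$. A single field that is $C^\infty$, respectively analytic, near $Z$ forms such a family. For a family in (P2), the Minty condition is required on the common set $Z_\rho$. The letters $C$ and $c$ denote positive constants that may change from line to line.

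## 2. Cutting planes based on slices.

No monotonicity is assumed in this section. Fix a tolerance $\epsilon\in(0,1)$ and an integer $r\ge2$. Put $N=\log(1/\epsilon)$ and $R_0=1$, and for $1\le i\le n$ define

$$r_i=r^{2^{i-1}},\qquad R_i=r_1\cdots r_i=r^{2^i-1},\qquad h_i=\epsilon^{2/r_i}.\tag{2.1}$$

These numbers satisfy

$$r_{i+1}=rR_i,\qquad 0\le i<n.\tag{2.2}$$

A *run* has stages $i=0,\dots,n$. It maintains a compact convex set $P$, initially $Z$. In stage $i$ we have orthonormal vectors $v_1,\dots,v_i$ and closed intervals $I_l$ of length $h_l$ such that $\langle v_l,u\rangle\in I_l$ for all $u\in P$ and $l\le i$. Let $V_i$ be the span of these vectors, and let $\pi_i$ be the orthogonal projection onto $V_i^\perp$. A *cut* consists of four steps.

**(S1)** Let $z$ be the centroid of $\pi_iP$ in $V_i^\perp$, with $z=0$ if $i=n$. Form the slice $S$ and a box $Q$ containing it:

$$S=P\cap(z+V_i),\qquad Q=\Big\{z+\sum_{l\le i}t_lv_l:\ t_l\in I_l\Big\}.$$

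**(S2)** Evaluate $G$ at the $R_i$ points of $Q$ obtained by taking $r_l$ Chebyshev nodes in each $I_l$. Let $\widetilde G$ be the tensor product interpolant.

**(S3)** Find $y\in S$ such that $\langle\widetilde G(y),y-u\rangle\le0$ for all $u\in S$.

**(S4)** Evaluate $G(y)$ and replace $P$ by $\{u\in P:\langle G(y),y-u\rangle\ge\epsilon\}$. If the new set meets $S$, stop with failure. If it is empty, stop with success.

The point $y$ in (S3) exists by Brouwer's theorem, applied to the map that sends $y$ to the projection of $y-\widetilde G(y)$ onto $S$. We call $y$ a *cut point*.

In stage $i<n$, cuts are made as long as the width of $P$ exceeds $h_{i+1}$ in every unit direction of $V_i^\perp$. Once some such direction has width at most $h_{i+1}$, it becomes $v_{i+1}$ and the next stage begins. In stage $n$ we have $S=P$, so one cut ends the run.

If the run succeeds, then its cut points $y_1,y_2,\dots$ satisfy

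$$\min_l\ \langle G(y_l),y_l-u\rangle<\epsilon\qquad\text{for every }u\in Z.\tag{2.3}$$

We use two facts about a convex body $K\subset\mathbb R^m$. First, a half-space whose boundary passes through the centroid of $K$ contains at most the fraction $1-\exp(-1)$ of its volume [6]. Second, $K$ contains an ellipsoid whose dilation by the factor $m$ about its center contains $K$ [9]. Hence, if every width of $K$ exceeds $h$, then $K$ contains a ball of radius $h/(2m)$.

**LEMMA 2.1.** *For any field $G$, a run uses at most $12n^2N/r+C_nR_n$ evaluations, where $C_n$ depends only on $n$.*

*Proof.* Consider a stage $i<n$, and put $m=n-i$. After a cut that does not fail, the new set $\pi_iP$ is convex and does not contain the old centroid $z$. It therefore lies in a half-space with $z$ on its boundary. Thus each such cut multiplies the volume of $\pi_iP$ by at most $1-\exp(-1)<\exp(-1/3)$.

Initially $\pi_iP$ lies in a unit ball. Before each cut it contains a ball of radius $h_{i+1}/(2m)$. The number of cuts in the stage is therefore at most

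$$1+3m\log\frac{2m}{h_{i+1}}\le1+3n\log(2n)+\frac{6nN}{r_{i+1}} .$$

Each cut uses at most $2R_i$ evaluations. By (2.2), the stage costs at most $12nN/r+2(1+3n\log(2n))R_i$. Stage $n$ costs at most $2R_n$. Summing over the stages proves the lemma. ∎

**LEMMA 2.2.** *If $G\in C^{r_n}(Z_\rho)$ and*

$$n\,\epsilon^{2/r_n}<\rho,\qquad 3nR_nA_{r_n}(G)\,\epsilon\le1,\tag{2.4}$$

*then the run succeeds.*

*Proof.* The box $Q$ meets $Z$ and has diameter at most $nh_n$, so $Q\subset Z_\rho$. Let $\mathcal I_l$ denote interpolation in the variable $t_l$. The Lagrange remainder formula, applied to $\langle G,w\rangle$ for unit vectors $w$, gives

$$\sup_Q\|G-\mathcal I_lG\|\le A_{r_n}(G)h_l^{r_l}=A_{r_n}(G)\epsilon^2 .$$

For Chebyshev nodes, the operator norm of $\mathcal I_l$ in the maximum norm is at most $1+\frac2\pi\log r_l\le r_l$ [23]. Since

$$G-\widetilde G=\sum_{l\le i}\mathcal I_1\cdots\mathcal I_{l-1}(G-\mathcal I_lG),$$

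we have $\|G-\widetilde G\|\le nR_nA_{r_n}(G)\epsilon^2\le\epsilon/3$ on $Q$. For $u\in S$, step (S3) and the bound $\|y-u\|\le2$ yield $\langle G(y),y-u\rangle\le2\epsilon/3$. Hence (S4) removes all of $S$, and no cut fails. ∎

The best choice of $r$ depends on derivative bounds that are unknown, so we try several values. For $j\ge1$, let $J=\lfloor j/(2^n-1)\rfloor$. *Epoch $j$* consists of $J$ runs, with parameters

$$r=2^\nu,\qquad N=\frac{2^{\nu+j}}{\min\{\nu,\,J+1-\nu\}^2},\qquad \nu=1,\dots,J.\tag{2.5}$$

Every run in epoch $j$ has $N\ge2^{j-1}$. Let $\epsilon_j$ be the smallest tolerance of a successful run in the epoch, with $\epsilon_j=1$ if there is none.

**LEMMA 2.3.** *Epoch $j$ uses at most $C_n2^j$ evaluations. Suppose that each run is applied to some member of a family $\mathcal F$. Then the following hold uniformly in the choice of these members.*

(a) *If $\mathcal F$ is a bounded smooth family, then $2^{-j}\log(1/\epsilon_j)\to\infty$.*

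(b) *If $\mathcal F$ is a bounded analytic family, then $\log(1/\epsilon_j)\ge\frac12\,2^{jp_n}$ for all large $j$.*

*Proof.* Over the runs of the epoch, the sum of $N/r$ is at most $2^{j+1}\sum_\nu\nu^{-2}$. The sum of $R_n=2^{\nu(2^n-1)}$ is at most $2^{j+1}$. Lemma 2.1 gives the cost.

For (a), fix $\nu$. As $j\to\infty$, the parameter $r$ stays fixed and $N\ge2^{\nu+j}/\nu^2\to\infty$. Thus (2.4) eventually holds throughout $\mathcal F$, and

$$\liminf_{j\to\infty}2^{-j}\log(1/\epsilon_j)\ge2^\nu/\nu^2 .$$

Since $\nu$ is arbitrary, (a) follows.

For (b), halve $\rho$. Cauchy's estimate gives $A_s(G)\le M^{s+1}$ for some $M\ge1$ and all $G\in\mathcal F$. The run with $\nu=J$ has $N=2^{J+j}\ge r^{2^n}$, so $r_n\le\sqrt N$ and $R_n\le N$. The left sides in (2.4) are therefore at most

$$n\exp(-2\sqrt N)\qquad\text{and}\qquad 3nNM^{\sqrt N+1}\exp(-N).$$

Both tend to zero, so this run succeeds for large $j$. Finally, $J+j\ge jp_n-1$. ∎

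## 3. Convergence analysis in finite dimensions.

We first convert (2.3) into a point with a small residual.

For (P1), the run is applied to $G$. By (2.3) and the minimax theorem, a successful run has weights $\lambda_l\ge0$, with sum one, such that

$$\sum_l\lambda_l\langle G(y_l),y_l-u\rangle\le\epsilon\qquad\text{for all }u\in Z.\tag{3.1}$$

Finding the weights requires no further evaluations. The output is $\sum_l\lambda_ly_l$.

For (P2), the run is applied to

$$G_t(x)=G(x-tG(x)),\qquad t=\sqrt\epsilon .$$

The output is a cut point at which $\|G\|$ is smallest.

**LEMMA 3.1.** *Let $L=A_1(G)<\infty$, and let $x$ be the output of a successful run. For (P1), $e(x)\le(1+4L)\sqrt\epsilon$. For (P2), $e(x)\le\sqrt2\,\epsilon^{1/4}$, provided $tL\le\frac12\min\{1,\rho\}$.*

*Proof.* For (P1), monotonicity and (3.1) give $\langle G(u),x-u\rangle\le\epsilon$ for all $u\in Z$. Apply this at $x+t(u-x)$ with $t=\sqrt\epsilon$. Since $G$ is $L$-Lipschitz and $\|u-x\|\le2$,

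$$\langle G(x),x-u\rangle\le\epsilon/t+4Lt .$$

For (P2), let $y\in Z$ and $y'=y-tG(y)\in Z_\rho$. Then

$$\langle G_t(y),y-x^*\rangle=\langle G(y'),y'-x^*\rangle+t\langle G(y'),G(y)\rangle\ge t(1-tL)\|G(y)\|^2 .$$

Taking $u=x^*$ in (2.3), we find a cut point with $\|G(y)\|^2\le2\epsilon/t$. ∎

The *slicing method* performs the epochs $1,2,\dots$ in order and evaluates the residual of each output. Its iterate $x_k$ is the output of least residual among those found within the first $k$ evaluations. Before the first output, $x_k$ is any point of $Z$.

**THEOREM 3.2.** *Let $\mathcal F$ be a family of fields in* (P1), *or a family of fields in* (P2).

(a) *If $\mathcal F$ is a bounded smooth family, then the slicing method satisfies*

$$\lim_{k\to\infty}\ \sup_{G\in\mathcal F}\ e(x_k)^{1/k}=0 .$$

*In particular, residual $\epsilon$ is reached with $o(\log(1/\epsilon))$ evaluations, uniformly on $\mathcal F$.*

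(b) *If $\mathcal F$ is a bounded analytic family, then $e(x_k)\le\exp(-ck^{p_n})$ for all $G\in\mathcal F$ and $k\ge k_0(\mathcal F)$, where $c>0$ depends only on $n$.*

*Proof.* For small $t_0$, the fields $G_t$ with $G\in\mathcal F$ and $t\le t_0$ form a bounded family of the same type as $\mathcal F$, with $\rho$ replaced by $\rho/2$. This follows from the chain rule in the smooth case and by composing the holomorphic extensions in the analytic case. In late epochs every run has $t\le t_0$. Thus Lemma 2.3 applies to both problem classes.

An evaluation of $G_t$ costs two evaluations of $G$, and a residual costs one. The first $j$ epochs therefore cost at most $C2^j$, where $C$ depends only on $n$. Given a large $k$, choose $j$ with $C2^j\le k<C2^{j+1}$. Lemma 3.1 gives $e(x_k)\le C_{\mathcal F}\,\epsilon_j^{1/4}$. Both assertions now follow from Lemma 2.3. ∎

The uniformity in Theorem 3.2 allows the problem to change with the tolerance. We give two applications.

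**COROLLARY 3.3.** *Let $f_0,\dots,f_m$ be convex on $Z$ and $C^\infty$ near $Z$. Suppose that*

$$\min\{f_0(x):x\in Z,\ f_i(x)\le0,\ 1\le i\le m\}$$

*is feasible, with optimal value $f_0^*$. Then $o(\log(1/\epsilon))$ evaluations of these functions and their gradients yield $x\in Z$ with $f_0(x)\le f_0^*+\epsilon$ and $f_i(x)\le C\epsilon$ for $i\ge1$. No constraint qualification is required.*

*Proof.* Let $\Delta=\{\lambda\ge0:\sum\lambda_i\le1\}$ and $\mathcal L(x,\lambda)=\epsilon f_0(x)+\sum\lambda_if_i(x)$. For $0<\epsilon\le1$, the fields $(\nabla_x\mathcal L,-\nabla_\lambda\mathcal L)$ are monotone on $Z\times\Delta$ and form a bounded smooth family. Use Theorem 3.2 to reach a point $(x,\lambda)$ with residual at most $\epsilon^2$.

By convexity, $\mathcal L(x,\lambda')-\mathcal L(x',\lambda)\le\epsilon^2$ for all $(x',\lambda')\in Z\times\Delta$. Take $x'$ optimal and maximize over $\lambda'$ to obtain

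$$\epsilon f_0(x)+\max\{0,f_1(x),\dots,f_m(x)\}\le\epsilon f_0^*+\epsilon^2 .$$

Since $f_0$ is bounded on $Z$, the result follows. ∎

**COROLLARY 3.4.** *Let $f$ be convex and $C^\infty$ on $\mathbb R^n$, let $\hat x\in X$, and let $\mu_k=\beta\|f'[x_k]\|^\eta$ with $\beta>0$ and $\eta>1$. Apply the slicing method to each $F_k'$ on the closed unit ball $Z$ about $x_0$, and accept the first output that satisfies* (C1). *Stop if $f'[x_k]=0$.*

*If $x_0$ is sufficiently close to $\hat x$, then the proximal iterates are well defined and converge to a point of $X$. The total number of function and gradient evaluations needed to reach $\|f'[x_k]\|\le\epsilon$ is $o(\log(1/\epsilon))$.*

*Proof.* Put $\gamma_k=\|f'[x_k]\|$, and let $z_k$ be the exact minimizer of $F_k$. Suppose that $\|x_k-\hat x\|\le\frac12$ and $\gamma_k,\mu_k\le1$. The proximal map is nonexpansive and fixes $X$, so $z_k\in Z$. The fields $F_k'$ belong to a bounded smooth family. Let $L$ be a common Lipschitz constant for them on $Z$. Strong convexity gives, for $x\in Z$,

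$$\|F_k'[x]\|\le L\sqrt{2e(x)/\mu_k},\qquad f(x_k)-F_k(z_k)\ge\frac{\mu_k\gamma_k^2}{2L^2}.$$

Thus (C1) holds once $e(x)\le\mu_k^3\gamma_k^2/(2L^2)$. By Theorem 3.2, this takes $o(\log(1/\gamma_k))$ evaluations.

By (C1) and strong convexity, $\|x_{k+1}-z_k\|\le\gamma_k$. Hence

$$\|x_{k+1}-x\|\le\|x_k-x\|+\gamma_k\quad\text{for all }x\in X.\tag{3.2}$$

Also, $\gamma_{k+1}\le\mu_k(\gamma_k+\|x_{k+1}-x_k\|)\le3\beta\gamma_k^\eta$. For $x_0$ near $\hat x$, induction gives $\gamma_{k+1}\le\gamma_k^{(1+\eta)/2}$. The sum of the $\gamma_k$ is then small, and (3.2) preserves the bounds assumed at the start.

Every cluster point lies in $X$, so (3.2) and the summability of $\gamma_k$ imply convergence. The numbers $\log(1/\gamma_k)$ grow at least geometrically. Their sum over the indices with $\gamma_k>\epsilon$ is therefore $O(\log(1/\epsilon))$, and the total cost is $o(\log(1/\epsilon))$. ∎

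## 4. Convergence analysis in a Hilbert space.

We now allow $\mathcal H$ to be infinite dimensional, provided the degeneracy is confined to finitely many directions. Eliminating the other directions by a full Newton solve would multiply the cost by $\log\log(1/\epsilon)$, which could destroy superlinearity. Convexity allows us to use four Newton steps instead.

**THEOREM 4.1.** *Assume the following conditions.*

- (B0) *$\hat x\in X$, and $f$ is convex and $C^\infty$ on $\mathcal B_\rho(\hat x)$, with each derivative bounded there.*
- (B1) *$W\ne\{0\}$ is a finite dimensional subspace, and $f''[\hat x]$ is coercive on $W^\perp$.*

*Then there is a deterministic method with the following property. It is given $W$, a sufficiently small $\tau>0$, and $x_0\in\mathcal B_\tau(\hat x)$. Its iterate $x_k$ after $k$ evaluations of $(f,f',f'')$ satisfies*

$$(f(x_k)-f^*)^{1/k}\to0 .$$

A subspace as in (B1) exists exactly when $f''[\hat x]$ has closed range and a finite dimensional kernel.

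*Proof.* Take $\hat x=0$ and $f^*=0$. Decrease $\rho$ so that $\langle f''[x]y,y\rangle\ge\alpha\|y\|^2$ for some $\alpha>0$, all $x\in\mathcal B_\rho(0)$, and all $y\in W^\perp$. By the implicit function theorem, each small $w\in W$ determines $v(w)\in w+W^\perp$ with $f'[v(w)]\in W$ and $\|v(w)\|\le C\|w\|$. Put $g(w)=f(v(w))$. By convexity,

$$\langle f'[v(w)],w\rangle=\langle f'[v(w)],v(w)\rangle\ge g(w).\tag{4.1}$$

Let $Z\subset W$ be the closed ball of radius $\tau$ about the projection of $x_0$. It contains $0$.

Suppose that $a\in\mathcal B_\rho(0)$ and $\delta:=f(a)\le f(x_0)$. For $w\in Z_\tau$, let $u_0(w)$ minimize $\langle f''[a](u-a),u-a\rangle$ over $u\in w+W^\perp$. Starting from $u_0(w)$, take four Newton steps for minimizing $f$ on $w+W^\perp$, and call the result $u_4(w)$. Define $G^a(w)$ to be the projection of $f'[u_4(w)]$ onto $W$.

Put $\theta=\delta+g(w)\le C\tau^2$ and $\psi(t)=f(a+t(v(w)-a))$. Convexity gives $0\le\psi\le\theta$ on $[0,1]$, and $\psi'''$ is bounded. A second difference with step $\theta^{1/3}/2$ shows that $\psi''(0)\le C\theta^{1/3}$; this is trivial if $\theta=0$. On the other hand, $v-u_0\in W^\perp$ is orthogonal to $u_0-a$ with respect to $f''[a]$. Hence $\psi''(0)\ge\alpha\|v-u_0\|^2$, and $\|u_0-v\|\le C\theta^{1/6}$.

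For small $\tau$, the Newton iterates therefore remain in $\mathcal B_\rho(0)$ and converge quadratically. This gives

$$\|u_4(w)-v(w)\|\le C\theta^{8/3}.$$

Combining this with (4.1) and decreasing $\tau$ if necessary, we obtain

$$\langle G^a(w),w\rangle\ge\tfrac12g(w)-C\delta^{8/3},\qquad f(u_4(w))\le2g(w)+C\delta^{8/3}.\tag{4.2}$$

All inverses in the definition of $G^a$ have norm at most $1/\alpha$. By (B0), the fields $G^a$ thus form a bounded smooth family.

Start with $a=x_0$. For $j=1,2,\dots$, apply epoch $j$ to $G^a$. Then replace $a$ by a point of least function value among $a$ and the points $u_4(w)$ with $w$ a cut point. Let $\delta_j$ be the resulting value of $f(a)$. By (2.3) with $u=0$ and by (4.2), for small $\tau$ and large $j$,

$$\delta_j\le4\epsilon_j+C\delta_{j-1}^{8/3}\le\max\{8\epsilon_j,\delta_{j-1}^{5/2}\}.$$

If some $\delta_j$ is zero, we are done. Otherwise, the positive numbers $b_j=2^{-j}\log(1/\delta_j)$ satisfy

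$$b_j\ge\min\Big\{2^{-j}\log\frac1{8\epsilon_j},\ \frac54\,b_{j-1}\Big\}.$$

Lemma 2.3(a) implies that $b_j\to\infty$. Since the first $j$ epochs cost $O(2^j)$ evaluations, the theorem follows. ∎

## 5. Lower bounds.

In this section, a *method of order $q\ge1$* is any deterministic rule that selects $x_k$ from the values and the derivatives of order at most $q$ at $x_1,\dots,x_{k-1}$. An output is regarded as one more query.

The first two propositions explain the hypotheses of Theorems 3.2 and 4.1. They adapt standard resisting oracle arguments [19, 20]. The obstruction to superlinear convergence in distance goes back to Sikorski and Trojan [25].

**PROPOSITION 5.1.** *Fix a method of any order on $\mathbb R$.*

(a) *For each integer $s\ge1$, there is a convex $C^s$ function, minimized in $[-1,1]$, such that $f(x_k)-f^*\ge\frac15\,8^{-(s+1)k}$ for all $k$.*

(b) *If $\omega_k>0$ and $\omega_k^{1/k}\to0$, there is a convex $C^\infty$ function, minimized in $[-1,1]$, such that $f(x_k)-f^*\ge\omega_k$ and $D(x_k,X)\ge\frac12\,8^{-k}$ for all $k$.*

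*Proof.* Let $\chi$ be a smooth convex function that vanishes on $[-\frac12,\frac12]$ and equals $|t|-\frac58$ for $|t|\ge\frac34$. Let $0<a_k\le a_{k-1}/4$, and put $\ell_k=8^{-k}$ and $c_0=0$. Choose $c_k=c_{k-1}\pm\ell_{k-1}/4$ so that $x_k$ lies outside $I_k=[c_k-\ell_k,c_k+\ell_k]$. Define

$$d_k=\frac{a_{k-1}c_{k-1}-a_kc_k}{a_{k-1}-a_k},\qquad f(x)=\sum_{k\ge1}(a_{k-1}-a_k)\,\ell_{k-1}\,\chi\Big(\frac{x-d_k}{\ell_{k-1}}\Big).$$

We have $|d_k-c_{k-1}|\le\ell_{k-1}/12$. Hence the $k$th term vanishes on $I_k$, and $f^*=0$.

Outside $I_k$, the terms after the $k$th telescope to $a_k|x-c_k|$ plus a constant that does not depend on the signs. Thus the answers at $x_k$ depend only on $c_1,\dots,c_k$, and the construction is consistent. Outside $I_k$, term $k+1$ alone is at least $a_k\ell_k/5$. It follows that $f(x_k)\ge a_k\ell_k/5$. Also $X\subset I_{k+1}$, so $D(x_k,X)\ge\ell_k/2$.

The function is $C^s$ whenever $\sum a_k8^{(s-1)k}<\infty$. For (a), take $a_k=8^{-sk}$. For (b), put $\omega_0=1$ and take $a_k=5\sup_{j\ge k}4^{j-k}8^j\omega_j$, which decays faster than every geometric sequence. ∎

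**PROPOSITION 5.2.** *For every method of order $q$ on $\ell^2$, there is a continuous convex polynomial with a minimizer such that $f(x_k)-f^*\ge k^{-4q}$ for all $k$.*

*Proof.* Choose a unit vector $u_k$ orthogonal to $u_1,\dots,u_{k-1}$ and to $x_1,\dots,x_k$. Put $t_0=1$, $t_i=i\langle u_i,x\rangle$, and

$$f(x)=\sum_{i\ge1}\big((t_i-t_{i-1})/i\big)^{2q}.$$

This function vanishes at $\sum u_i/i$. At $x_k$ we have $t_i=0$ for $i\ge k$, so the answers there depend only on $u_1,\dots,u_k$. Moreover, $|t_i-t_{i-1}|\ge1/k$ for some $i\le k$. ∎

We now show that the hierarchy (2.1) is forced by the problem. Let $Z$ be the closed unit ball of $\mathbb R^n$, and let $\Omega$ be the ball of radius $4$ in $\mathbb C^n$. We use two classical inequalities [23]. If a polynomial $p$ of degree $d$ satisfies $|p|\le1$ on $[-1,1]$, then

$$|p'|\le d^2\ \text{ on }[-1,1],\qquad |p(z)|\le(2|z|+1)^d\ \text{ for }z\in\mathbb C.\tag{5.1}$$

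**THEOREM 5.3.** *For every method of order $q$ and every $k\ge2$, there is a polynomial field $G$ with the following properties. It satisfies the Minty condition on $\mathbb R^n$ for some $x^*\in Z$, it is bounded by $1$ on $\Omega$, and*

$$\|G(x_j)\|\ge\exp(-Ck^{p_n}\log k)$$

*at each query $x_j\in Z$ with $j\le k$. The constant $C$ depends only on $n$ and $q$.*

*Proof.* Use the notation (2.1), with the least $r\ge2$ for which $T:=R_n>k$. Then $T\le C_nk$ and $rT=T^{p_n}$. We answer $J=T-1$ queries. All answers are multiplied by a positive factor that depends only on $n,q,r$ and is specified at the end.

*Step 1: Polynomials that vanish at the queries.* We construct nested coordinate boxes $Q_j$ and polynomials $P_j$ such that

$$P_j(x_1)=\dots=P_j(x_j)=0,\qquad 1\le|P_j|\le2^n\ \text{ on }Q_j.\tag{5.2}$$

Start with $Q_0=[-1/n,1/n]^n$ and $P_0=1$, and put $\delta=1/(8n^2T^2)$.

When $x_j$ arrives, let $i\le n$ be the largest index such that $R_{i-1}$ divides $j$. Let $j'=R_i\lfloor j/R_i\rfloor$, so that $0<j-j'<R_i$. Consider the polynomials in the first $i$ variables whose degree in the $l$th variable is less than $r_l$. They form a space of dimension $R_i$. Hence some nonzero member $U_j$ vanishes at $x_{j'+1},\dots,x_j$.

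Shrink the first $i$ sides of $Q_{j-1}$ about their midpoints by the factor $1/(2n)$, and call the result $Q'$. Let $Q_j\subset Q'$ be a box containing a maximizer of $|U_j|$ over $Q'$. Its first $i$ sides are chosen $\delta$ times as long as those of $Q_{j-1}$, and its other sides are unchanged. By the first inequality in (5.1), $U_j$ varies over $Q_j$ by at most

$$4n^2T^2\delta\max_{Q'}|U_j|=\tfrac12\max_{Q'}|U_j| .$$

Normalize $U_j$ so that $1\le|U_j|\le2$ on $Q_j$, and set $P_j=P_{j'}U_j$. Either $j'=0$, or the index associated with $j'$ exceeds $i$. Thus $P_j$ is a product of at most $n$ of the polynomials $U_1,\dots,U_j$, and (5.2) holds.

*Step 2: The answers.* Let $a_j$ be the center of $Q_j$, and let $\ell_{j,l}$ be its half-widths. Put

$$M_j=\operatorname{diag}(\ell_{j,l}^{-2}),\qquad\|v\|_j^2=\langle M_jv,v\rangle,\qquad K=4^{nq}.$$

Query $j$ is answered using the field

$$G_j(x)=\sum_{i=1}^jK^iP_{i-1}(x)^{2q}M_i(x-a_i).$$

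By (5.2), all later terms vanish at $x_j$ together with their derivatives of order at most $q$.

Set $x^*=a_J$. After step $j$, side $l$ either never changes again, or is replaced at its next change by a subset of its central portion of relative length $1/(2n)$. Consequently, $\|x^*-a_j\|_j\le\frac12$. With $s=\|x-a_j\|_j$, it follows that

$$\langle M_j(x-a_j),x-x^*\rangle\ge s(s-\tfrac12).$$

The right side is always at least $-\frac1{16}$, and it is at least $\frac12$ outside $Q_j$.

Suppose that $x\notin Q_J$, and let $j\ge1$ be the first index with $x\notin Q_j$. The terms after the $j$th contribute nonnegatively to $\langle G_J(x),x-x^*\rangle$. Applying (5.2) to the other terms gives

$$\langle G_J(x),x-x^*\rangle\ge\frac{K^j}2-\frac K{16}\sum_{i=1}^{j-1}K^i\ge\frac38K^j\ge1.\tag{5.3}$$

*Step 3: The last box.* Let $v=G_J(x^*)/P_J(x^*)^{2q}$. Let $\Lambda$ be the larger of $\|v\|/\min_l\ell_{J,l}$ and the Lipschitz constant of $G_J-P_J^{2q}v$ on $Q_J$. Define

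$$G(x)=G_J(x)+P_J(x)^{2q}\big(\Lambda(x-x^*)-v\big).$$

The added term changes none of the answers.

Outside $Q_J$ we have $\Lambda\|x-x^*\|\ge\|v\|$, so (5.3) also holds for $G$. On $Q_J$, the field $G_J-P_J^{2q}v$ vanishes at $x^*$ and is $\Lambda$-Lipschitz, while $P_J^{2q}\ge1$. Hence $\langle G(x),x-x^*\rangle\ge0$ there as well. By (5.2), no query lies in $Q_J$. Thus $\|G(x_j)\|\ge\frac12$ whenever $x_j\in Z$.

*Step 4: Normalization.* Side $l$ is shortened only when $R_{l-1}$ divides $j$. Therefore

$$\ell_{J,l}\ge\frac1n\,\delta^{T/R_{l-1}} .$$

Each $U_j$ is bounded by $2$ on $Q_J$. Apply the second inequality in (5.1) in each variable. By (2.2),

$$\log\sup_\Omega|U_j|\le C\sum_{l=1}^nr_l\frac T{R_{l-1}}\log T=CnrT\log T .$$

The quantities $K^T$ and $\|M_j\|$ are at most $\exp(CT\log T)$. Cauchy's estimate then bounds $\Lambda$, and we obtain $\sup_\Omega\|G\|\le\exp(CrT\log T)$. Here $C$ depends only on $n$ and $q$, and not on the queries. We take the reciprocal of this bound as the factor announced at the start. Since $rT=T^{p_n}$, the proof is complete. ∎

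The fields in Theorem 5.3 need not be gradients. The next result concerns convex minimization itself. It matches (1.4), up to the logarithm, when $n=1$.

**THEOREM 5.4.** *For every method of order $q$ and every $k\ge50$, there is a convex polynomial $f$, minimized in $Z$ and bounded by $1$ on $\Omega$, such that*

$$f(x_j)-f^*\ge\exp(-Ck^2\log k),\qquad j\le k .$$

*The constant $C$ depends only on $q$.*

*Proof.* It suffices to construct a function of the first coordinate, so let $n=1$. Put $m=2q$, $E=m(k+1)$, and $\delta=E^{-8}$. Define

$$s_d=\delta^{E-d},\qquad b_d=s_ds_{d+1}\cdots s_{E-1},\qquad b_E=1,\qquad\ell_j=\delta^{m(j-1)+1}.$$

Note that $b_{d+i}\le b_ds_d^{-i}$.

Start with $c_0=0$ and $f_0(x)=x^E$. When $x_j$ arrives, choose $c_j=c_{j-1}\pm\ell_j$ with $|x_j-c_j|\ge\ell_j$. All later centers then have distance at least $\ell_j/2$ from $x_j$. We will construct

$$f_j(x)=\sum_{d=E-mj}^E\theta_{j,d}\,b_d\,(x-c_j)^d,\qquad|\theta_{j,d}-\sigma_d|\le44jE^2\delta,\tag{5.4}$$

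where $\sigma_d=1$ for even $d$ and $\sigma_d=0$ for odd $d$. The difference $f_j-f_{j-1}$ will vanish to order $m$ at $x_1,\dots,x_{j-1}$. Query $j$ is answered using $\exp(-E^2)f_j$, so all answers are consistent with $f=\exp(-E^2)f_k$.

For the induction step, write $a=E-m(j-1)$, $\ell=\ell_j=s_{a-1}$, and $t=x-c_j$. Expand $f_{j-1}$ in powers of $t$. A term of degree $d+i$ contributes at most $2b_{d+i}(E\ell)^i$ to the coefficient of $t^d$. Thus the coefficient of degree $d\ge a$ changes by at most $4E\delta b_d$. The new coefficient of degree $a-i$, $i\ge1$, is at most $4b_a(E\ell)^i$ in magnitude.

Let $H$ be the polynomial of degree less than $a$ whose addition makes the coefficients equal to $\sigma_db_d$ for $a-m\le d<a$, and equal to zero for $d<a-m$. Denote the coefficients of $H$, and of the series introduced below, by subscripts. Since $b_{a-i}\le b_a\ell^i$,

$$|H_{a-i}|\le5b_a(E\ell)^i .$$

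To preserve the earlier answers, we use

$$\Pi(t)=\prod_{l<j}\Big(1-\frac t{x_l-c_j}\Big)^m .$$

List its roots $t_0,\dots,t_{E-a-1}$ with multiplicity, beginning with the most recent query. Then $|t_i|\ge s_{a+i}/2$. Consequently,

$$|\Pi_i|\le(2E)^i\,b_{a+i}/b_a\quad(i\le E-a),\qquad|(1/\Pi)_i|\le(2E/s_a)^i\quad(i\ge0).$$

Let $h$ be the Taylor polynomial of $H/\Pi$ of degree less than $a$, and set $f_j=f_{j-1}+\Pi h$. The product $\Pi h$ has degree less than $E$ and agrees with $H$ below degree $a$. Since $\ell/s_a=\delta$, the preceding bounds give $|h_{a-i}|\le10b_a(E\ell)^i$. For $d\ge a$ we have $\ell/s_d=\delta^{d-a+1}$, and therefore

$$|(\Pi h)_d|\le10b_d(2E)^{d-a}\sum_{i\ge1}\big(2E^2\delta^{d-a+1}\big)^i\le40E^2\delta\,b_d .$$

This proves (5.4).

Since $E\ge100$, (5.4) gives $\theta_{k,d}\ge\frac12$ for even $d$ and $|\theta_{k,d}|\le\sqrt\delta/4$ for odd $d$. Also, $\sqrt{b_{d-1}b_{d+1}}=\sqrt\delta\,b_d$. By the arithmetic-geometric mean inequality, each odd term of $f_k$ is at most half the sum of its two even neighbors in magnitude. The same holds for $f_k''$, because

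$$\sqrt{(d-1)(d-2)(d+1)d}\ge\tfrac12d(d-1)\qquad\text{for }d\ge3 .$$

Hence $f_k$ is convex, $f_k(c_k)=0$, and $f_k(x)\ge\frac14b_m(x-c_k)^m$. At each query, this is at least $\frac14b_m(\ell_k/2)^m\ge\exp(-Ck^2\log k)$. Finally, $|f_k|\le2(E+1)5^E\le\exp(E^2)$ on $\Omega$. ∎

## 6. Final discussion.

In [7], the error bound (1.2) both produces a fast rate and converts small residuals into small distances. For $C^\infty$ convex problems in finite dimensions, only the second role is essential. Superlinear decay of the residual per evaluation is always attainable by Theorem 3.2. It is also attained locally by the self-adaptive proximal iteration with $\eta>1$, when the subproblems are solved by slicing. If a Hölderian error bound with any exponent happens to hold, then the distance to the solution set decays superlinearly as well.

Proposition 5.1 shows that no finite degree of smoothness suffices, and that no prescribed superlinear rate holds for all $C^\infty$ convex functions. Proposition 5.2 shows that (B1) cannot simply be dropped from Theorem 4.1.

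For fields in (P2) that are holomorphic and bounded by $1$ on $\Omega$ and satisfy the Minty condition on a fixed neighborhood of $Z$, Theorems 3.2 and 5.3 nearly determine the deterministic evaluation complexity. For small $\epsilon$, it lies between

$$c\left(\frac{\log(1/\epsilon)}{\log\log(1/\epsilon)}\right)^{1-2^{-n}}\qquad\text{and}\qquad C\big(\log(1/\epsilon)\big)^{1-2^{-n}} .$$

For analytic convex minimization with $n\ge2$, we have not determined the corresponding exponent; it lies between $1/2$ and $1-2^{-n}$. We also make no claim that the slicing method is practical, since its constants grow very rapidly with $n$ and it solves polynomial subproblems exactly. It remains open whether (1.3) can be achieved by a method whose steps are as cheap as Newton steps.
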